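# Do Heavy Tails Change What Diffusion Can Learn? A Dichotomy Between Isotropic and Coordinatewise Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing Gaussian noise by heavy-tailed (HT) noise changes the function that a diffusion model must learn. We determine, up to polynomial factors, whether the new function is easier or harder. For isotropic noise it is neither. For every target with a finite moment of order greater than one, the Gaussian, $\alpha$-stable and Student-$t$ denoisers can be computed from one another at polynomial cost, without further data. For noise with independent coordinates, any two of these laws that differ by more than a rescaling are incomparable, provided one-way functions exist. Each law admits a compactly supported target whose denoisers have polynomial size for that law and for no other. Heavy tails can therefore give a superpolynomial gain or loss, but only when the noise is not isotropic.

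## 1 Introduction

*Does the noise decide what a diffusion model can learn?* Stable and Student-$t$ noise were introduced into diffusion models to improve the generation of rare events (Yoon et al., 2023; Shariatian et al., 2025; Pandey et al., 2025). Cherkaoui, Halconruy and Ocello (2026) pointed out that this substitution also changes the training problem, and argued that training can cancel its benefits.

Their evidence consists of experiments and two upper bounds on the sampling error. The bounds rest on unrelated smoothness assumptions for the two models and, as those authors note, do not rank the actual errors. A ranking requires either a conversion of one learned object into the other or a target that separates them.

**Two heavy-tailed extensions.** Stable and Student-$t$ variables are Gaussians with a random variance. In dimension $d$, all coordinates can share one variance, or each can have its own. The first choice is the *isotropic* noise analyzed by Cherkaoui et al. The second is *coordinatewise* noise. The two choices have the same one-dimensional marginals, and in both the denoiser is not told the variance. Appendix A discusses related work.

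**Contributions.** We answer the following question for both extensions:

> *Is there a target that polynomial-size networks can denoise under one noise law but not under another?*

- *For isotropic noise, there is none* (Theorem 2.1). We give a reduction between any two of the Gaussian, stable and Student-$t$ denoisers. It is unconditional, covers all noise tail indices, and requires no smoothness or low-dimensional structure of the target.
- *For coordinatewise noise, there is one in each direction, for every non-proportional pair of these laws* (Theorem 2.2), assuming one-way functions. Under the unfavorable noise, every near-minimizer of the population loss among polynomial-size networks drives the sampler away from the forward marginals. A single target can even exclude all laws but one (Corollary 2.3).

**Main insight.** A noise law erases the Fourier modes of the target density in an order set by its characteristic function. Isotropic laws share one order, whatever their tails. Coordinatewise laws have different orders, and **the order in which information is generated can decide whether generation is tractable**.

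## 2 Training error comparison

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathrm{TV}$ for total variation, and $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. The letter $G$ denotes a standard Gaussian vector. Constants, including those in $\lesssim$ and the degrees of polynomials, may depend on the noise laws and on the exponent $\gamma$ below, but not on $d$. A sequence is *negligible* if it is $O(n^{-c})$ for every $c$.

**Noise laws.** We consider three kinds of random variance $V$:

- $V=1$ (Gaussian);
- $\mathbb Ee^{-vV/2}=e^{-v^{\alpha/2}}$ with $0<\alpha<2$ (stable);
- $V=\nu/\chi^2_\nu$ with $\nu>0$ (Student-$t$).

An *isotropic noise* is $N=\sqrt V\,G$, with $V$ independent of $G$. A *scalar noise* $\xi$ is an isotropic noise in dimension one. The corresponding *coordinatewise noise* consists of $d$ independent copies of $\xi$. Only Gaussian noise is of both types. We write $f$ for the density of $N$.

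**Assumption 2.1 (Tail behavior).** The target $X\sim\pi$ satisfies $\mathbb E|X|^\gamma\le R^\gamma$ for some $\gamma\in(1,2]$ and $R\ge1$.

This covers every target with tail index greater than one.

**The learned object.** After division by the noise scale, the forward marginals of any schedule take the form
$$Z_a=aX+N,\qquad a\ge0,$$
with $N$ independent of $X$. Let $p_a$ be the density of $Z_a$, and let $m_a(z)=\mathbb E[X\mid Z_a=z]$ be the *denoiser* at level $a$. Noise and velocity predictors are affine functions of $z$ and $m_a(z)$. Since $X$ may have infinite variance, we measure the training error of a map $g$ by
$$\mathcal E_a(g)=\mathbb E|g(Z_a)-m_a(Z_a)|.$$

A *network of size $S$* is a Boolean circuit with at most $S$ gates that reads and writes fixed-point vectors of at most $S$ digits. Up to polynomial factors, this includes the usual architectures evaluated in finite precision.

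Consider targets $\pi_n$ with a common $\gamma$ and with $d,R$ polynomial in $n$. We call them **tractable** for a noise if, for every $c$, there is $C$ such that for all large $n$ and every $a\le n^c$, some network of size $n^C$ has $\mathcal E_a\le n^{-c}$.

**From training to sampling.** We use the Euler scheme for the probability flow, with a small Gaussian perturbation:
$$\widehat Z_0=N,\qquad \widehat Z_{k+1}=\widehat Z_k+h\,g_{kh}(\widehat Z_k)+\sqrt{2\eta h}\,G_k. \tag{1}$$
At level $A=kh$, the generated sample is $\widehat Z_k/A$.

**Proposition 2.1 (Sampling and density evaluation).** Let the noise be isotropic or coordinatewise, let Assumption 2.1 hold, and fix an integer $A\ge1$ and $\delta\in(0,1/2)$. There are $\eta,h,\varepsilon>0$, with $1/h$ an integer and with inverses polynomial in $d,R,A,1/\delta$, such that the following holds. If $\mathcal E_{kh}(g_{kh})\le\varepsilon$ whenever $kh\le A$, then:

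1. $\mathrm{TV}(\mathcal L(\widehat Z_k),p_{kh})\le\delta$ whenever $kh\le A$.
2. For each $a\le A$, a randomized algorithm with polynomially many operations and network calls returns, on input $z$, a number $\widehat p_a(z)$ satisfying $\int\mathbb E|\widehat p_a(z)-p_a(z)|\,dz\le\delta$.

The parameters and the algorithm do not otherwise depend on $\pi$.

### 2.1 Training error under isotropic noise

**Theorem 2.1 (All isotropic noises are equivalent).** Let $N,N'$ be isotropic noises and let Assumption 2.1 hold. For $A\ge1$ and $\delta\in(0,1/2)$, put $M=(dRA/\delta)^C$, where $C$ is a suitable constant.

Suppose that networks $(g_a)_{a\le M}$ have training error at most $1/M$ for $N$. Then a randomized algorithm, making at most $M$ operations and network calls, has expected training error at most $\delta$ for $N'$ at every level $a\le A$. The algorithm accesses $\pi$ only through these networks.

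If the given networks have size $S$, the result can be realized by networks of size $(MS)^C$. In particular, all isotropic noises have the same tractable targets.

The conversion uses no data. Hence a class of targets whose denoisers can be learned to any inverse polynomial error, with polynomial time and sample size, has the same property under every isotropic noise.

The main difficulty is to pass from HT noise to Gaussian noise. An HT observation averages over a wide range of variances, whereas the Gaussian marginals can change substantially when the variance changes by a relative amount $d^{-1/2}$. We do not invert this average. We move to Cauchy noise, whose densities form a harmonic function of position and noise scale. A random walk weighted by that function samples the Cauchy posterior, and reweighting its samples gives every other isotropic denoiser.

### 2.2 Training error under coordinatewise noise

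**Assumption 2.2 (Pseudorandomness).** There is a polynomial-time map $\mathrm{Gen}:\{\pm1\}^n\to\{\pm1\}^{2n}$ such that polynomial-size circuits have negligible advantage in distinguishing $\mathrm{Gen}(\sigma)$, for uniform $\sigma$, from a uniform string.

This is equivalent to the existence of one-way functions secure against polynomial-size circuits (Håstad et al., 1999).

The targets below are supported in cubes, and we clip network outputs to the cube. Write $\ell_a(g)=\mathbb E|g(Z_a)-X|^2$ for the population loss.

**Theorem 2.2 (Coordinatewise noises are incomparable).** Suppose Assumption 2.2 holds. Let $\xi,\xi'$ be scalar noises such that $\xi'$ is not a multiple of $\xi$ in law. There are targets $\pi_n$, supported in cubes of polynomial side and dimension, with the following properties.

1. The targets are tractable for coordinatewise $\xi$ noise.
2. They are not tractable for coordinatewise $\xi'$ noise. More precisely, there is $c_0$ such that, for every $C$ and all large $n$, at some level $a\le1$ every network of size $n^C$ has $\mathcal E_a>n^{-c_0}$.
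3. Under $\xi'$ noise, fix a polynomially bounded integer $A\ge1$, and take $\eta,h,\varepsilon$ from Proposition 2.1 with $\delta=1/n$. Fix a sufficiently large $C$. Call a family $(g_a)_{a\le A}$ of polynomial size *near-optimal* if, at each level, its loss exceeds the least loss of a size-$n^C$ network by at most $\varepsilon^2/3$. Then **every** near-optimal family satisfies
$$\mathrm{TV}\big(\mathcal L(\widehat Z_{1/h}),p_1\big)\to1,$$
and some near-optimal family also satisfies $\mathrm{TV}(\mathcal L(\widehat Z_{A/h}),p_A)\to1$.

Taking $\xi'$ Gaussian gives a superpolynomial advantage for heavy tails. Taking $\xi$ Gaussian gives a superpolynomial penalty. The obstruction concerns the population loss, so more data cannot remove it.

**Corollary 2.3 (One target, one noise).** Under Assumption 2.2, each scalar noise $\xi$ has compactly supported targets that are tractable for coordinatewise $\xi$ noise and for no other coordinatewise noise, up to rescaling. If $\xi$ is not Gaussian, these targets are also intractable for every isotropic noise.

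### 2.3 Isotropy versus tail index

**The tails of the data do not select the noise.** Append an independent Pareto coordinate, of any index greater than one, to a target from Corollary 2.3. Under coordinatewise noise its denoiser is a separate function of one variable, which can be tabulated. The only tractable noise is therefore unchanged. Thus the tail index of the data and that of the required noise can be prescribed independently.

**Scope of the comparison.** Theorem 2.1 allows large polynomial losses. It does not identify finite-sample rates or control relative errors on superpolynomially rare events. It is compatible with the empirical differences reported by Cherkaoui et al.

The targets in Theorem 2.2 are constructed for the proof, and we make no claim about natural data. Part 3 concerns all near-minimizers at level one, but only some at later levels. After the sampler leaves the forward marginals, the loss no longer constrains the network on the inputs it receives.

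## 3 Conclusion

At polynomial resolution, **isotropic heavy tails leave the class of tractable targets unchanged, while coordinatewise heavy tails give a different class for each noise law**. The first statement is unconditional, and the second follows from one-way functions.

Two questions remain: the smallest overhead in the isotropic reduction, and whether the coordinatewise separation occurs in natural statistical models.

## A Related work

**Heavy tails and hidden variances.** Hammani and Boyer (2026) prove Wasserstein bounds for stable diffusion, and compare its denoiser regularity and output tails with those of Gaussian diffusion. Shen and Zhao (2026) show that the law of the random variance has no effect on an exact model that is told this variance.

For a hidden variance, Kadkhodaie et al. (2026) show that the denoiser approximates the Gaussian one when the data have low intrinsic dimension, so that the variance can be inferred. Theorem 2.1 uses a whole family of noise scales, but does not require the variance to be identifiable.

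**Computational barriers.** Ghio et al. (2024) use statistical physics to compare Gaussian diffusion with autoregressive sampling. Song (2024) proves cryptographic hardness of Gaussian score estimation. Montanari and Vu (2025) show, under conjectured information–computation gaps, that nearly optimal efficient drifts can produce wrong samples. Part 3 of Theorem 2.2 follows their viewpoint.

The closest construction is that of Gupta et al. (2024), who encode the value of a one-way function in a fine periodic structure to separate Gaussian denoising from general posterior sampling. We know of no earlier superpolynomial separation between Gaussian and HT denoising.

**Ideas used in the proofs.** Proposition 2.1 builds on path-space sampling bounds (Chen et al., 2023), the addition of noise to an interpolating flow (Albergo et al., 2025), and path weights (Sohl-Dickstein et al., 2015). Chewi et al. (2025) reduce density estimation to Gaussian score estimation.

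Harmonic extensions of data appear in Xu et al. (2022). Our walk is a Doob transform of Muller's (1956) walk on spheres. The repetition and parity steps in Lemma B.1 are the polarization technique of Sahai and Vadhan (2003).

## B Proofs

Algorithms may use arithmetic, elementary functions, Gaussian and uniform variables, noise densities, and precomputed constants. Appendix C converts them to circuits. Throughout, $J=\int|\nabla f|^2/f$, so $J\lesssim d$ by Lemma C.1. Errors of order $\delta$ are reduced to $\delta$ by changing constants.

### B.1 Proof of Proposition 2.1

**Reference chain.** Let $\eta,h\le1$, and put
$$s=\sqrt{\eta h},\qquad\lambda=h/s,\qquad a_k=kh,\qquad K=A/h.$$
Let $W,W'\sim\mathcal N(0,s^2I)$ be independent of each other and of $(X,N)$. The pair
$$(a_kX+N+W,\ \ a_{k+1}X+N+W') \tag{2}$$
has marginals $\bar p_k$ and $\bar p_{k+1}$, where $\bar p_k=p_{a_k}*\mathcal N(0,s^2I)$. There is therefore a Markov chain $(\bar Z_k)$ whose consecutive pairs have the laws (2). By Lemma C.1(b) and convexity,
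$$H^2(\bar p_k,p_{a_k})\le ds^2J/8. \tag{3}$$

**Confinement.** Generate step $k$ by drawing $(X_k,W_k,W_k')$ from the conditional law in (2) given $\bar Z_k$, and adding $hX_k+W_k'-W_k$.

The terms $hX_k$ have total expected length at most $AR$. Tweedie's formula gives
$$\mathbb E[W_k'-W_k\mid\bar Z_k]=s^2\nabla\log\bar p_k(\bar Z_k).$$
This vector has expected norm at most $s^2\sqrt J$, since convolution decreases Fisher information. What remains is a martingale of total variance at most $2Kds^2$. Hence
$$\mathbb E\max_k|\bar Z_k-\bar Z_0|\lesssim A(R+\sqrt d).$$
As $N$ has polynomially bounded tails, there is a polynomial $R_0$, independent of $\eta$ and $h$, with
$$\mathbb P\big(\max_k|\bar Z_k|>R_0\big)\le\delta. \tag{4}$$

**One step.** Let $H_k(z)$ be the Hellinger distance between the transitions from $z$ of the reference chain and of (1). We claim that, for $k\ge1$,
$$\mathbb E\big[H_k(\bar Z_k)^2;\,|\bar Z_k|\le R_0\big]\lesssim ds^2J+\frac{\lambda^{1+\gamma}R_0R^\gamma}{a_k}+\lambda\varepsilon. \tag{5}$$

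Put $U=a_kX+N$, $\Delta=W'-W$ and $g=g_{a_k}$. Consider four laws of a position and an increment:
$$(U+W,\,hX+\Delta),\quad(U,\,hX+\Delta),\quad(U,\,hg(U)+\Delta),\quad(\bar Z_k,\,hg(\bar Z_k)+\Delta).$$
In the last, $\Delta$ is independent of $\bar Z_k$. The left side of (5) is the squared Hellinger distance between the first and last laws, integrated only over positions of norm at most $R_0$. This restricted distance satisfies the triangle inequality.

The first comparison costs at most $ds^2J/8$, by conditioning on $(X,W,W')$ and using Lemma C.1(b). The third has the same bound by (3).

For the second, condition on $U$, and set
$$\widetilde X=X\mathbf 1_{\{|X|\le1/(2\lambda)\}},\qquad\widetilde m=\mathbb E[\widetilde X\mid U],\qquad\mu=\lambda^{1+\gamma}\mathbb E[|X|^{1+\gamma}\mid U].$$
Replacing $X$ by $\widetilde X$ costs $O(\mu)$ in total variation. With $\widetilde X'$ a conditionally independent copy, the $\chi^2$ divergence of $h\widetilde X+\Delta$ from $h\widetilde m+\Delta$ equals
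$$\mathbb E\Big[e^{\lambda^2\langle\widetilde X-\widetilde m,\widetilde X'-\widetilde m\rangle/2}\,\Big|\,U\Big]-1\lesssim\lambda^4\mathbb E[|\widetilde X|^4\mid U]\lesssim\mu.$$
Here we used that the exponent is centered and bounded by $1/2$. Finally, replacing $\widetilde m$ by $g(U)$ costs
$$O\big(\lambda|\widetilde m-g(U)|\big)=O\big(\mu+\lambda|m_{a_k}(U)-g(U)|\big)$$
in total variation. Both total variation and $\chi^2$ dominate $H^2$.

By Lemma C.1(d), $\mathbb E[|X|^{1+\gamma};|U|\le R_0]\le4R_0R^\gamma/a_k$. This proves (5). For $k=0$, bound the second comparison directly by $O(\lambda\mathbb E|X-g(U)|)=O(\lambda(R+\varepsilon))$.

**Summation.** The sum over $k$ of the left sides of (5) is at most a constant times
$$A\eta dJ+R_0R^\gamma\eta^{-(1+\gamma)/2}h^{(\gamma-1)/2}\log(eK)+R\sqrt{h/\eta}+\frac{A\varepsilon}{\sqrt{\eta h}}.$$
Choose $\eta$, then $h$, then $\varepsilon$ so that the sum is at most $\delta^3$. All three can be inverse polynomial because $\gamma>1$.

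By (4) and Markov's inequality, $\mathbb P(\sum_kH_k(\bar Z_k)^2>\delta^2)\le2\delta$. Lemma C.2 and (3) show that the path of (1) is within $O(\delta)$ of the reference path in total variation. This proves part 1.

**Density evaluation.** Starting from level $a_k$, define a backward chain by
$$z_{i-1}=z_i-hg_{a_i}(z_i)+\sqrt{2\eta h}\,G_i.$$
The reference chain is also Markov when read backwards. Exchanging the two entries in (2), the preceding proof shows that the backward chain started from $p_{a_k}$ is within $O(\delta)$ of the same reference path.

Let $F(z_0,\dots,z_k)$ be the path density of (1), and let $B(z_0,\dots,z_{k-1}\mid z_k)$ be the backward conditional density. Both are explicit products of Gaussian densities, with one extra factor $f(z_0)$ in $F$. On input $z_k=z$, draw a backward path and return $F/B$. Then
$$\int\mathbb E|F/B-p_{a_k}(z)|\,dz=\|F-p_{a_k}B\|_1\lesssim\delta.$$
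For other levels, round to the grid and use $\|p_a-p_{a'}\|_1\le R\sqrt J\,|a-a'|$. ∎

### B.2 Proof of Theorem 2.1

We use the scale $t=1/a$. Each of the three steps below solves a task for $t\in[1/T,T]$ with tolerance $\delta$, at a cost polynomial in $d,R,T,1/\delta$. It needs the preceding task only on a polynomial range of scales and with inverse polynomial tolerance. The composition therefore has polynomial cost.

**Step 1: Cauchy densities.** Let $q_t$ be the density of $X+tN$. After rescaling, Proposition 2.1 supplies estimators $\widehat q_t$ with any inverse polynomial expected $L^1$ error.

Let $N_C=\sqrt{V_C}\,G$, with $V_C=1/\chi_1^2$, be isotropic Cauchy noise. The density of $X+tN_C$ is
$$u(y,t)=\int P_x(y,t)\,\pi(dx),\qquad P_x(y,t)=\frac{c_d\,t}{(t^2+|y-x|^2)^{(d+1)/2}}.$$
For the signed measure $\mu$ of Lemma C.3,
$$\Big\|u(\cdot,t)-\int q_{te^{v/2}}\,\mu(dv)\Big\|_1\le\delta.$$
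Conditioning on $X$ and $V$ and differentiating the Gaussian density gives $\|q_t-q_{t'}\|_1\le2d|\log(t/t')|$. We may thus round $\mu$ to a grid of mesh $\delta/(d\|\mu\|)$ at an extra cost of at most $\delta$.

The resulting sum has polynomially many terms, polynomial total weight, and a polynomial range of scales. Substituting sufficiently accurate $\widehat q_t$ gives an estimator with
$$\int\mathbb E|\widehat u(y,t)-u(y,t)|\,dy\lesssim\delta. \tag{6}$$

**Step 2: Cauchy posterior samples.** Given $Y=X+t_0N_C$, we construct from $Y$ alone an output $\widehat X$ that can be coupled with $(X,Y)$ so that
$$\mathbb P(|\widehat X-X|>\delta)\lesssim\delta. \tag{7}$$

*The exact walk.* Each $P_x$ is harmonic in $z=(y,t)$ on the upper half-space, and $|\nabla\log P_x|\le(d+2)/t$. The same two properties hold for $u$.

Put $\kappa=1/(4(d+2))$. From $z=(y,t)$, propose $z'=z+\kappa t\Theta$, with $\Theta$ uniform on the unit sphere of $\mathbb R^{d+1}$. The gradient bound gives $1/2\le u(z')/u(z)\le2$. Accept with probability $u(z')/(2u(z))$, and otherwise stay at $z$. By the mean value property, the overall acceptance probability is exactly $1/2$.

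Start at $z_0=(Y,t_0)$ and write $z_{k+1}=z_k+\kappa t_k\zeta_{k+1}$. Let $\rho$ be the equal mixture of the point mass at zero and the uniform law on the sphere. The transition weights telescope, so $(y_0,\zeta_1,\dots,\zeta_k)$ has law
$$u(z_k)\,dy_0\,\rho^{\otimes k}(d\zeta). \tag{8}$$
Given the steps, $t_k$ is fixed and $y_k$ is a translate of $y_0$. Since $u(\cdot,t_k)$ integrates to one, the steps are independent with law $\rho$. Conditionally on them, $y_k$ has density $u(\cdot,t_k)$.

At the final step $K$, extend (8) to the law
$$P_x(z_K)\,\pi(dx)\,dy_0\,\rho^{\otimes K}(d\zeta).$$
Integrating out the steps with the mean value property shows that $(x,y_0)$ has the law of $(X,Y)$. Changing variables from $y_0$ to $y_K$ shows that $(y_K-x)/t_K$ has the law of $N_C$.

*Number of steps.* Let $v=\kappa^2/(2(d+1))$. The ratios $t_{k+1}/t_k$ are independent, with mean one and variance $v$. For $|w|\le1/2$,
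$$\sqrt{1+w}\le1+w/2-w^2/16,\qquad(1+w)^{-1}\le1-w+2w^2.$$
Consequently,
$$\mathbb E\sqrt{t_K}\le\sqrt{t_0}\,e^{-vK/16},\qquad\mathbb E\,t_K^{-1}\le e^{2vK}/t_0.$$
Take $K=\lceil Cv^{-1}\log(dT/\delta)\rceil$. Since $\mathbb P(|N_C|>r)\lesssim\sqrt d/r$, the first bound gives (7) for $\widehat X=y_K$.

Apply Doob's inequality to the martingale $t_k$ and the submartingale $1/t_k$. With probability at least $1-2\delta$, all scales lie in $[\delta t_0e^{-2vK},\,t_0/\delta]$, which is a polynomial range.

*The implemented walk.* Replace $u$ by $\widehat u$, using fresh randomness at each call and rejecting if the computed probability is invalid. Require error at most $\delta'$ in (6) on the above range, enlarged by a factor of two.

Under the exact walk, conditionally on the past steps and on $\Theta$, the current position has density $u(\cdot,t_k)$. The proposed position has density at most $2u(\cdot,t')$, where $t'$ is its scale. By Markov's inequality, both evaluations have relative error at most $\sqrt{\delta'}$, except with probability $3\sqrt{\delta'}$. When they do, the acceptance probabilities differ by $O(\sqrt{\delta'})$.

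The two walks can therefore be coupled to agree except with probability $2\delta+O(K\sqrt{\delta'})$. Taking $\delta'=(\delta/K)^2$ proves (7).

**Step 3: The denoiser for $N'$.** Let $\chi$ be the projection onto a ball of polynomial radius $R'$, chosen so that
$$\mathbb E|X-\chi(X)|\le R^\gamma(R')^{1-\gamma}\le\delta.$$
It suffices to approximate $D(y)=\mathbb E[\chi(X)\mid X+tN'=y]$.

*Bounded weights.* Let $V'$ be the variance of $N'$. Choose a polynomial $Q\ge1$ with $\mathbb P(V'\notin[1/Q,Q])\le\delta/R'$, and put $\tau=t/\sqrt Q$. Write $c_\tau$ and $f'_t$ for the densities of $\tau N_C$ and $tN'$, and $\phi_v$ for that of $\mathcal N(0,vI)$. For $v\in[\tau^2,Q^2\tau^2]$,
$$c_\tau\ge e^{-1/2}\phi_v\,\mathbb P\big(v\le\tau^2V_C\le(1+1/d)v\big)\gtrsim\frac{\phi_v}{dQ}.$$
The last inequality holds because the density of $V_C$ is comparable to $v^{-3/2}$ on $[1,\infty)$. Thus, for $B=CdQ$, the weight $w=\min(f'_t/c_\tau,B)$ satisfies
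$$\|f'_t-wc_\tau\|_1\le\delta/R'. \tag{9}$$

*Reweighting.* Define
$$I_0(y)=\mathbb E[w(y-X)\mid X+\tau N_C=y],\qquad I_1(y)=\mathbb E[\chi(X)w(y-X)\mid X+\tau N_C=y].$$
Estimate both by averages over the same independent runs of Step 2. Given $y$, these runs can be coupled with independent exact posterior samples.

The integrands are bounded by $B$ and $R'B$. By Lemma C.1(c), they have polynomial Lipschitz constants when $y-x$ ranges over a ball of polynomial radius. The complement of such a ball can be given any inverse polynomial probability. Hence (7) and the usual variance bound show that polynomially many runs achieve
$$\int u(y,\tau)\,\mathbb E\big[R'|\widehat I_0-I_0|+|\widehat I_1-I_1|\big]\,dy\le\delta. \tag{10}$$

Return $g=\widehat I_1/\widehat I_0$, which has norm at most $R'$. Let $q'$ be the density of $X+tN'$, and abbreviate $u=u(\cdot,\tau)$. Then
$$q'|g-D|\le R'|q'-uI_0|+R'u|I_0-\widehat I_0|+u|\widehat I_1-I_1|+|uI_1-q'D|.$$
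By (9) and (10), the expected integral is at most $3\delta$.

**Levels near zero.** For any of our noises,
$$p_a(z)(m_a(z)-\mathbb EX)=\mathbb E\big[(X-\mathbb EX)(f(z-aX)-f(z))\big].$$
Lemma C.1(b) therefore gives
$$\mathbb E|m_a(Z_a)-\mathbb EX|\lesssim R^\gamma(a\sqrt J)^{\gamma-1}. \tag{11}$$
Below a sufficiently small inverse polynomial level $a_0$, reuse the estimator for $a_0$. Its error remains $O(\delta)$ by (11), the bound $|g|\le R'$, and $\|p_a-p_{a_0}\|_1\le a_0R\sqrt J$.

The circuit statement follows from the last paragraph of Appendix C. ∎

### B.3 Proof of Theorem 2.2

**Encoding one bit.** Fix $\omega>0$ and $0<\theta_-<\theta_+<1$. Put
$$L=2\pi n/\omega,\qquad j=\lceil C\log n\rceil,\qquad k=\lceil n\theta_+^{-2j}\rceil,$$
where $C$ is large in terms of $\theta_\pm$.

To encode $b\in\{\pm1\}$, draw signs $b_1,\dots,b_n$ uniformly subject to $\prod_i b_i=b$. We call them the *shares*. For each share, draw $k$ independent *blocks* in $[0,L]^j$ with density
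$$L^{-j}\big(1+b_i\cos(\omega(x_1+\dots+x_j))\big).$$
The encoding has dimension $nkj$, which is polynomial in $n$. Its observation at scale $t$ adds $t$ times a coordinatewise noise.

**Lemma B.1.** Fix a scalar noise $\xi$ with characteristic function $\varphi$. For all large $n$ and all $t>0$:

- **(a)** If $\varphi(\omega t)\ge\theta_+$, each share can be recovered with error probability at most $e^{-n/8}$.
- **(b)** If $\varphi(\omega t)\le\theta_-$, the observations for $b=1$ and $b=-1$ are within $2^{1-n}$ in total variation. This remains true if one clean coordinate is also revealed.
- **(c)** The posterior of a uniform bit, and the posterior mean of the encoding given the bit, can be computed to mean error $\delta$. The circuit size is bounded by a fixed polynomial in $nkj,L,\omega,t,1/t,1/\delta$.

*Proof.* (a) For a noisy block $y$, the statistic $\cos(\omega\sum_ly_l)$ has mean $b_i\varphi(\omega t)^j/2$. Take the sign of its average over the $k$ blocks. Hoeffding's inequality bounds the error by $\exp(-k\theta_+^{2j}/8)$.

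(b) Let $U$ be uniform on $[0,L]$, and put
$$\psi(y)=\mathbb E[e^{i\omega U}\mid U+t\xi=y],\qquad I(t)=\mathbb E|\psi(U+t\xi)|^2.$$
We first show that $I(t)\le\varphi(\omega t)^2+o(1)$, uniformly in $t$.

Let $U^-$ be the left endpoint of the period containing $U$. It is independent of $e^{i\omega U}$, which has mean zero. If $f_t$ is the density of $t\xi$, Lemma C.1(b) gives
$$I(t)\le\big\|\mathbb E\big[e^{i\omega U}(f_t(\cdot-U)-f_t(\cdot-U^-))\big]\big\|_1\lesssim\frac1{\omega t}.$$
This handles $t\ge t_1$ for large fixed $t_1$.

For $t\le t_1$, the observation lies in $[\sqrt L,L-\sqrt L]$ with probability $1-o(1)$. Given such an observation, $\xi$ has its original law conditioned on an event containing $\{|\xi|\le\sqrt L/t_1\}$. Since $e^{i\omega U}=e^{i\omega y}e^{-i\omega t\xi}$, we get $|\psi(y)|=\varphi(\omega t)+o(1)$, uniformly.

Now fix $\theta\in(\theta_-,\theta_+)$. For large $n$, the hypothesis of (b) gives $I(t)\le\theta^2$. Relative to a noisy uniform block, a noisy block has density
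$$1+b_i\operatorname{Re}\prod_{l=1}^j\psi(y_l). \tag{12}$$
Its $\chi^2$ divergence is at most $\theta^{2j}$. For $k$ blocks, the divergence is at most $(1+\theta^{2j})^k-1$. This tends to zero for large $C$, because $k\theta^{2j}\le2n(\theta/\theta_+)^{2j}$. The observation laws $Q_\pm$ of one share thus satisfy $\mathrm{TV}(Q_+,Q_-)\le1/2$.

The law of the whole observation given $b$ is
$$\bigotimes_{i=1}^n\frac{Q_++Q_-}{2}+b\bigotimes_{i=1}^n\frac{Q_+-Q_-}{2}.$$
Total variation distances therefore multiply across shares. Revealing a coordinate changes one factor, which remains at most one.

(c) Multiplying the likelihoods (12) gives the posterior mean $\rho_i$ of each share under independent uniform priors. The bit has posterior mean $\prod_i\rho_i$. Given $b$, share $i$ has posterior mean
$$\frac{\rho_i+b\prod_{i'\ne i}\rho_{i'}}{1+b\prod_{i'}\rho_{i'}}.$$
Given its share, coordinate $l$ of a block has posterior mean
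$$\frac{\mathbb E[U\mid y_l]+b_i\operatorname{Re}\big(\mathbb E[Ue^{i\omega U}\mid y_l]\prod_{l'\ne l}\psi(y_{l'})\big)}{1+b_i\operatorname{Re}\prod_{l'}\psi(y_{l'})}.$$
Only one-dimensional integrals occur.

To evaluate them, replace the scalar noise density by a step function with polynomially many pieces. Lemma C.1 makes the resulting change in the joint law inverse polynomially small. Posterior laws then change by at most twice that amount on average. The integrals become elementary and can be computed to exponential accuracy. This suffices, because the likelihoods in the denominators are exponentially small only with exponentially small probability. ∎

**Two frequencies in opposite orders.** Let $\varphi,\varphi'$ be the characteristic functions of $\xi,\xi'$. Both have the form $\mathbb Ee^{-V\omega^2/2}$, so they decrease continuously and strictly from one to zero on $[0,\infty)$.

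Since the noises are not proportional, $\varphi^{-1}(\varphi'(\omega))/\omega$ is not constant. Choosing $t_*$ strictly between two of its values, we obtain positive rationals $\omega_1,\omega_2,t_*,\theta_1,\theta_2$ with
$$\varphi'(\omega_1)<\theta_1<\varphi(t_*\omega_1),\qquad\varphi(t_*\omega_2)<\theta_2<\varphi'(\omega_2). \tag{13}$$

**The target.** Draw a uniform *seed* $\sigma\in\{\pm1\}^n$, and let $r=\mathrm{Gen}(\sigma)$ be the *payload*. Given these bits, encode each independently with the following parameters:

| | $\omega$ | $\theta_-$ | $\theta_+$ |
|---|---|---|---|
| Seed bits | $\omega_1$ | $\theta_1$ | $\varphi(t_*\omega_1)$ |
| Payload bits | $\omega_2$ | $\varphi(t_*\omega_2)$ | $\theta_2$ |

Let $\pi_n$ be the law of the concatenation. Define the *decoy* $\pi_n^0$ in the same way, but with $r$ uniform and independent of $\sigma$. Calling a bit *readable* or *hidden* when Lemma B.1(a) or (b) applies, we obtain:

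| Noise | Large scales | Small scales |
|---|---|---|
| $\xi$ | payload hidden for $t\ge t_*$ | seed readable for $t\le t_*$ |
| $\xi'$ | seed hidden for $t\ge1$ | payload readable for $t\le1$ |

**Proof of part 1.** Under $\xi$, compare the posterior of $\sigma$ given the full observation with its posterior given only the seed coordinates. Their expected total variation distance is $O(n^2e^{-n/8})$ at every scale.

For $t\le t_*$, this holds because both posteriors concentrate on the decoded seed. For $t\ge t_*$, the joint law is within $O(n2^{-n})$ of one in which the payload observation is independent of the seed and its observation.

The posterior given only the seed coordinates is a product law, computable by Lemma B.1(c). Draw a seed from it, apply $\mathrm{Gen}$, and compute the posterior mean of every encoding given its bit. Averaging polynomially many repetitions gives training error at most
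$$\delta+O(Rn^2e^{-n/8}) \tag{14}$$
with size polynomial in $d,R,t,1/t,1/\delta$. Levels near zero are covered by (11). This proves part 1.

The decoy is tractable under either noise, by applying Lemma B.1(c) to each encoding separately. From now on the noise is $\xi'$. Let $g_a^0$ be such decoy networks, with squared excess risk at most $\varepsilon^2/4$ for all $a\le A$. Write $\ell_a^0$ for the loss under the decoy.

**The loss cannot detect the decoy.** Uniformly over $a\le1$ and networks $g$ of any fixed polynomial size,
$$|\ell_a(g)-\ell_a^0(g)|\quad\text{is negligible}. \tag{15}$$

We prove this for each coordinate $l$ of the loss. Its value depends only on $(X_l,Z_a)$. By Lemma B.1(b), replacing the encoded seed by a fixed string, while keeping $r$, changes the law of this pair by at most $n2^{1-n}$. The same is immediate at $a=0$.

After this replacement, the expected loss given $r$ can be estimated to any inverse polynomial accuracy by a polynomial-size circuit: simulate the encodings and the noise, and run $g$. Its averages for $r=\mathrm{Gen}(\sigma)$ and for uniform $r$ therefore differ negligibly, by Assumption 2.2. Summing over coordinates proves (15).

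**Proof of part 3.** Take $C$ large enough that $g_a^0$ has size at most $n^C$. If $(g_a)$ is near-optimal, two applications of (15) give, for $a\le1$,
$$\ell_a^0(g_a)\le\ell_a^0(g_a^0)+\varepsilon^2/3+\text{negligible}.$$
Thus $g_a$ has training error at most $\varepsilon$ *for the decoy*. The sampler up to level one uses only these networks. By Proposition 2.1, $\widehat Z_{1/h}$ is within $1/n$ of the decoy marginal $p_1^0$.

At every level $a\ge1$, the payload is readable. Under $p_a$, its decoding lies in the range of $\mathrm{Gen}$ with probability $1-o(1)$. Under $p_a^0$, this probability is at most $2^{-n}+o(1)$. This proves the first assertion.

For the second, take an optimal size-$n^C$ network at each level and replace its payload outputs by those of $g_a^0$. We claim that its loss increases by at most $\varepsilon^2/4$ plus a negligible term.

For $a\le1$, this follows from the coordinatewise version of (15). For $a\ge1$, let $v_a$ be the least payload loss when all shares are revealed. Each share is uniform under both targets, so $v_a$ is the same for both. It is a lower bound on the payload loss of any estimator.

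Since the payload shares are readable, $g_a^0$ has decoy payload loss at most $v_a+\varepsilon^2/4$ plus a negligible term. Its payload outputs read only payload coordinates, so Assumption 2.2 gives the same bound under $\pi_n$. This proves the claim.

The modified family is therefore near-optimal. The payload coordinates of its sampler evolve exactly as they do with $g^0$. By Proposition 2.1, at level $A$ they decode into the range of $\mathrm{Gen}$ with probability $o(1)$.

**Proof of part 2.** Take $A=1$, and let $R$ also bound the diameter of the cube. Suppose that networks of size $n^C$ have $\mathcal E_a\le\varepsilon^2/(4R)$ at every level $a\le1$. After clipping, their squared excess risk is at most $\varepsilon^2/4$, so they are near-optimal.

Proposition 2.1 places their sampler within $1/n$ of $p_1$. For large $n$, this contradicts part 3. The threshold $\varepsilon^2/(4R)$ is inverse polynomial and does not depend on $C$. ∎

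### B.4 Proof of Corollary 2.3

Enumerate the positive rational tuples $(\omega_1,\omega_2,t_*,\theta_1,\theta_2)$ with
$$\theta_1<\varphi(t_*\omega_1),\qquad\varphi(t_*\omega_2)<\theta_2<1.$$
Each defines targets that are tractable for $\xi$, because the proof of part 1 does not involve $\xi'$.

Give the $i$th target seed length $n_i=\lfloor n^{c_i}\rfloor$, with $c_i\in(0,1)$ small enough that its dimension and radius are eventually at most $n$. Take the product of the first $i(n)\le n$ targets. Let $i(n)\to\infty$ slowly enough that every included factor satisfies these size bounds, has frequencies at most $n$, has $n_i\ge(\log n)^2$, and satisfies Lemma B.1 for $\xi$.

Under coordinatewise noise, the denoiser of a product acts separately on its factors. By (14), whose size bound has a degree independent of the tuple, the product is tractable for $\xi$.

For any $\xi'$ not proportional to $\xi$, some fixed tuple $i$ satisfies (13). A network for the product gives a network for factor $i$ with no greater error, by fixing its other inputs suitably. Since $n$ is polynomial in $n_i$, tractability would contradict part 2 of Theorem 2.2.

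If $\xi$ is not Gaussian, the product is in particular intractable for Gaussian noise. Theorem 2.1 extends this to every isotropic noise. ∎

## C Useful technical results

**Lemma C.1 (Noise estimates).** Each noise in Section 2 has the following properties.

- **(a)** For some $b\in(0,1/4]$, the function $s\mapsto\mathbb EV^{is}$ is analytic near the strip $|\operatorname{Im}s|\le b$, and $|\mathbb EV^{is}|\gtrsim e^{-C|s|}$ there. In particular, $\mathbb EV^{\pm b}<\infty$ and $\mathbb P(|N|>r)\lesssim d^Cr^{-2b}$.
- **(b)** We have $J\lesssim d$, $\ \|f(\cdot-w)-f\|_1\le\sqrt J\,|w|$, and $H^2(f(\cdot-w),f)\le J|w|^2/8$.
- **(c)** For isotropic noise, $|\nabla\log f(z)|\lesssim d^C|z|$.
- **(d)** For $x\ne0$, $\ \mathbb P(|x+N|\le r)\le4r/|x|$.

*Proof.* In the stable and Student-$t$ cases, respectively,
$$\mathbb EV^z=2^z\frac{\Gamma(1-2z/\alpha)}{\Gamma(1-z)},\qquad\mathbb EV^z=(\nu/2)^z\frac{\Gamma(\nu/2-z)}{\Gamma(\nu/2)},$$
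for $\operatorname{Re}z<\alpha/2$ and $\operatorname{Re}z<\nu/2$. Stirling's formula gives (a).

Convexity of Fisher information gives $J\le d\,\mathbb EV^{-1}$. Integrating $\nabla f$ and $\nabla\sqrt f$ along a segment gives the rest of (b).

For (c), use $\nabla\log f(z)=-z\,\mathbb E[V^{-1}\mid N=z]$. The conditional mean decreases with $|z|$. At zero it equals $\mathbb EV^{-d/2-1}/\mathbb EV^{-d/2}$, which is polynomial in $d$.

For (d), every projection of $N$ is a centered Gaussian scale mixture, so its density at $v$ is at most $1/|v|$. Project onto $x$ if $|x|\ge2r$. Otherwise the bound is trivial. ∎

The next lemma is a simple form of the Hellinger-process bounds of Kabanov et al. (1986).

**Lemma C.2 (Comparison of chains).** Let $P,Q$ be laws of finite-length Markov chains with the same initial law. Let $H_k(z)$ be the Hellinger distance between their transitions from $z$ at step $k$. For $\delta\in(0,1)$,
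$$\mathrm{TV}(P,Q)\le3\delta+P\Big(\sum_kH_k(Z_k)^2>\delta^2\Big).$$

*Proof.* Let $Q'$ use the transition of $Q$ at step $k$ as long as $\sum_{i\le k}H_i(Z_i)^2\le\delta^2$, and that of $P$ afterwards.

Normalize the geometric means of the transitions of $P$ and $Q'$. This expresses $\int\sqrt{dP\,dQ'}$ as an expectation of products $\prod(1-H_k^2)$, taken over the steps before the switch. Each product is at least $1-\delta^2$, so $\mathrm{TV}(P,Q')\le\sqrt2\,\delta$.

Moreover, $\mathrm{TV}(Q,Q')$ is at most the $Q'$-probability of a switch. This exceeds its $P$-probability by at most $\sqrt2\,\delta$. ∎

**Lemma C.3 (Cauchy noise as a signed scale mixture).** For $\delta\in(0,1/2)$, there is a real signed measure $\mu$, supported in $[-C\log(1/\delta),C\log(1/\delta)]$ and of total variation norm $\|\mu\|\le\delta^{-C}$, such that
$$\|\mathcal L(\log V_C)-\mu*\mathcal L(\log V)\|_1\le\delta.$$

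*Proof.* Put $F(s)=\mathbb EV^{is}$ and $F_C(s)=\mathbb EV_C^{is}$. On the strip of Lemma C.1(a), Stirling's formula gives $|F_C(s)|\lesssim e^{-|s|}$. For $T\ge2$, define the entire cutoff
$$\vartheta(s)=\pi^{-1/2}\int_{-T}^Te^{-(s-v)^2}\,dv.$$
On the strip,
$$|\vartheta(s)|\lesssim e^{-(|\operatorname{Re}s|-T)_+^2},\qquad|1-\vartheta(s)|\lesssim e^{-(T-|\operatorname{Re}s|)_+^2}.$$
On each horizontal line in the strip, the $L^1$ norms of $F_C\vartheta/F$ and $F_C(1-\vartheta)$ are therefore $O(e^{CT})$ and $O(e^{-T/2})$.

Shifting the contour bounds their inverse Fourier transforms by $O(e^{CT-b|v|})$ and $O(e^{-T/2-b|v|})$. The first is real by conjugate symmetry, and we take it as the density of $\mu$. The second is the approximation error. Choose $T$ to be a large multiple of $\log(1/\delta)$, and truncate $\mu$ at a larger multiple. ∎

**Finite precision.** The algorithms need noise densities only on balls of polynomial radius, and only to inverse polynomial relative accuracy. By Lemma C.1(c), the logarithm of the radial or scalar density can be tabulated to this accuracy with polynomially many entries. The other arithmetic operations can be performed to exponential accuracy with polynomially many digits.

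A given network reads at most $S$ digits. Along the exact chains to which the algorithms are coupled, its input coordinates have polynomially bounded densities. Working at a higher polynomial precision therefore changes those digits, or an acceptance decision, only with negligible probability.

Finally, at each level some choice of the random bits has training error no larger than the average. Fixing those bits gives a deterministic network.
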